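# Sharp polynomial-time recovery of hierarchical clusters from prior pairwise relationships

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** Han et al. cluster $n$ subjects into rough clusters and nested refined clusters, using two sets of features, of dimensions $q$ and $p$, and known same-cluster pairs. They prove that their objective has a local minimizer with the true structure when all clusters have size $\gg(q+p)\log n$. Their theorem does not say whether this minimizer can be found, and the known pairs play no part in it.

**Objectives:** We ask when the true structure can be computed, and how the answer depends on the prior pairs and the hierarchy.

**Results:** We first remove the dimension condition from the existence theorem and sharpen its tuning range and rates. Next, suppose the refined clusters have sizes of order $T\gg\log^6n$, that $q\ll T\log n$, and that each same-cluster pair is reported with probability $c/T$, where $1\le c\le\log T$. Given lower bounds on the sizes and separations, and a mild rough separation, a polynomial-time algorithm recovers both structures above an explicit threshold. This holds for sub-Gaussian noise, every $p$, and unknown numbers of clusters. For Gaussian noise, nearly equal clusters and $p,q\gg\log n$, no estimator succeeds below the threshold. A reduction shows that, in a single-level Gaussian model, a subcritical prior saves efficient algorithms at most a factor $O(\log n)$ in squared separation.

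**Conclusions:** Under these conditions, one reported pair per subject on average makes the statistical limit attainable in polynomial time, even with polynomially many clusters.

**Keywords:** Exact recovery, Hierarchy, Prior pairwise relationships, Percolation

## Introduction

Clustering often has more structure than a single partition. In cancer studies, imaging features may separate broad types that omics features divide into subtypes, and some patients may already be known to share a subtype. Han et al. [1] combine these ingredients in a concave fusion objective. Following Ma and Huang [2], they prove that some local minimizer has the true structure.

Existence is weaker than recovery. Their theorem permits the centers to approach one another, so it covers cases in which no estimator can recover the clusters. It also excludes high-dimensional omics data, a case that they leave open.

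Sharp recovery thresholds are known for single-level Gaussian mixtures without a prior. Ndaoud [3] treated two clusters. X. Chen and Yang [4] treated $K\lesssim\log n/\log\log n$ equal clusters by semidefinite programming. Recently J. Chen and Yang [5] allowed unequal sizes and $K$ up to a small multiple of $\log n$. For larger $K$ and $p\ge n$, Even, Giraud and Verzelen [6] give evidence that efficient algorithms cannot reach the statistical limit.

Side information has been studied in related models. Abbe, Fan and Wang [7] found the threshold for two communities observed through features and a graph of logarithmic degree. Ver Steeg et al. [8] studied random pairwise constraints in sparse graphs by methods of statistical physics. Revealed labels help efficient algorithms in block models with many communities [9] and in sparse two-class mixtures [10].

In this paper we strengthen the theorem of [1] in four ways. First, we prove it under weaker assumptions and with better rates. Second, for priors with enough large blocks, we compute the estimator in polynomial time. Third, for randomly reported pairs we find the sharp threshold, including its dependence on the hierarchy. With the help of these pairs, it is attained for up to $o(n/\log^6n)$ clusters, far beyond the logarithmic range of [4, 5]. The result includes the critical prior, which has no giant component. Last, we show that a subcritical prior is computationally of little help.

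## Methodology

### Access to prior information

Subjects $1,\dots,n$ form refined clusters $\mathcal T_1^*,\dots,\mathcal T_{K_2}^*$, with $K_2\ge2$, nested in rough clusters $\mathcal G_1^*,\dots,\mathcal G_{K_1}^*$. Subject $i$ lies in refined cluster $z(i)$, and refined cluster $k$ lies in rough cluster $g(k)$. Let $L$ be the largest number of refined clusters in one rough cluster.

The prior $\mathcal A^{\rm p}$ is a transitively closed set of pairs, each inside a refined cluster. It partitions the subjects into *blocks* $\mathcal F$, singletons included. In the *sampled prior*, each pair inside a refined cluster is reported with probability $\tau$, independently of the other pairs and of the noise. The blocks are then the connected components. This is the independent version of the sampling scheme in the simulations of [1].

### Hierarchical model and penalties

We observe
$$X_i=\xi_{g(z(i))}+\epsilon_{1i}\in\mathbb R^q,\qquad Z_i=\alpha_{z(i)}+\epsilon_{2i}\in\mathbb R^p .$$
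Let $b_n$ and $d_n$ be the smallest distances among the $\xi_g$ and among the $\alpha_k$. Let $G_{\min}$ and $T_{\min}$ be the smallest rough and refined cluster sizes. The objective of [1] is
$$
\begin{aligned}
Q(\beta,\gamma)={}&\frac12\sum_i\left(\|X_i-\beta_i\|^2+\|Z_i-\gamma_i\|^2\right)\\
&+\sum_{i<j,\ (i,j)\notin\mathcal A^{\rm p}}\Big\{P\big(\|(\beta_i,\gamma_i)-(\beta_j,\gamma_j)\|;\lambda_1\big)+P\big(\|\beta_i-\beta_j\|;\lambda_2\big)\Big\},
\end{aligned}
$$
where $(\beta_i,\gamma_i)$ is constrained to be constant on each block. The *oracle estimator* $(\hat\beta^{\rm or},\hat\gamma^{\rm or})$ averages $X$ over the true rough clusters and $Z$ over the true refined clusters.

## Statistical properties

All parameters may depend on $n$, except those called fixed. "With high probability" means with probability tending to one. The first two conditions come from [1], with the variance proxy scaled to one.

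**Condition 1** The vectors $\epsilon_i=(\epsilon_{1i},\epsilon_{2i})$ are independent, and $\mathbb Ee^{\langle u,\epsilon_i\rangle}\le e^{\|u\|^2/2}$ for all $u$.

**Condition 2** The penalty $P(\cdot;\lambda)$ is nondecreasing and concave, with $P(0;\lambda)=0$ and right derivative $\lambda$ at zero. It is constant on $[a\lambda,\infty)$ for a fixed $a>0$.

**Theorem 1** *Assume Conditions 1–2, $d_n^2T_{\min}\gg\log n$ and $b_n^2G_{\min}\gg\log n$. Fix $\kappa>0$ and let*
$$\frac{C\sqrt{q+p+\log n}}{T_{\min}}\le\lambda_1\le\frac{d_n}{a+\kappa},\qquad \frac{C\sqrt{q+\log n}}{G_{\min}\sqrt{T_{\min}}}\le\lambda_2\le\frac{b_n}{a+\kappa},$$
*where $C$ is a large absolute constant. Then, for any prior:*

1. *With high probability, the oracle estimator is a strict local minimizer of $Q$, and its distinct values give both true structures.*
2. *Its errors satisfy*
$$\max_i\|\hat\beta_i^{\rm or}-\xi_{g(z(i))}\|=O_p\Big(\sqrt{\tfrac{q+\log K_1}{G_{\min}}}\Big),\qquad \max_i\|\hat\gamma_i^{\rm or}-\alpha_{z(i)}\|=O_p\Big(\sqrt{\tfrac{p+\log K_2}{T_{\min}}}\Big).$$

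The theorem of [1] assumes $T_{\min}\gg(q+p)\log n$ and $\lambda_1,\lambda_2\gg\phi_n=\sqrt{(q+p)\log n/T_{\min}}$, with the same upper limits, and gives the rate $\phi_n$. Those assumptions imply ours, so Theorem 1 contains that result. The proof is a two-level version of the optimality certificate for convex clustering [11, 12].

Our main results concern the *cascade estimator*, defined in the section "Computational algorithm". It uses lower bounds $T,b,d$, but not $K_1$, $K_2$ or $L$.

**Condition 3** For an integer $T\gg\log n$ and a fixed $C_0$, every refined cluster has size in $[T,C_0T]$. Moreover $q\ll T\log n$, $d_n\ge d>0$, $b_n\ge b$, and $b^2\gg(\sqrt{q\log n}+\log n)/T$.

Define
$$S=\frac{d^4}{d^2+2p/T},\qquad \Psi(s)=Le^{-sS/8}+K_2e^{-s(S+b^2)/8}.$$
The strength of a prior is measured by
$$r_j=\frac1T\min_k\#\{i\in\mathcal T_k^*:\text{the block of }i\text{ has size}>j\},\qquad \mu=\min\Big\{1,\min_{1\le j\le T^{5/9}}jr_j\Big\}.$$

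**Theorem 2** *Assume Conditions 1 and 3. Fix $\rho,\delta\in(0,1)$ and suppose that*
$$r_j\ge\rho/\sqrt j\ \ (1\le j\le T^{5/9}),\qquad \Psi(\mu)\le n^{-\delta},\qquad \sum_{\mathcal F}\Psi(|\mathcal F|)\le n^{-\delta}.$$
*With high probability, the cascade estimator recovers both structures, including $K_1$ and $K_2$, and equals the oracle estimator.*

Thus the algorithm returns the local minimizer of Theorem 1 for every $(\lambda_1,\lambda_2)$ in the range stated there. Under the assumptions of Theorem 2, that range is nonempty whenever $p\ll T^3\log n$. Theorem 2 itself puts no limit on $p$.

For the sampled prior with $\tau=c/T$, set
$$M=\max\{L,\;K_2e^{-b^2/8}\},\qquad E_n=\log n-c+\log M .$$

**Theorem 3** *Fix $\delta\in(0,1)$ and take the sampled prior with $0\le c\le\log T$.*

1. *(Recovery) Assume Conditions 1 and 3, and either $c\ge1$ and $T\gg\log^6n$, or $c\ge1+\delta$. If*
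$$S/8\ge E_n+\delta\log n,$$
*then with high probability the cascade estimator recovers both structures and equals the oracle estimator.*

2. *(Impossibility) Let the noise be standard Gaussian and $T,p,q\gg\log n$. Let $L\ge2$, $K_2=K_1L$ and $n=K_2T+K_1\lfloor L/2\rfloor$. If*
$$S/8\le E_n-\delta\log n,$$
*then for every estimator there are configurations on which its probability of recovering the refined clusters tends to zero. These have sizes in $\{T,T+1\}$, $L$ refined clusters per rough cluster, $b_n\ge b$ and $d_n\ge d$.*

The threshold $S=8E_n$ is equivalent to
$$d^2=4E_n\Big(1+\sqrt{1+p/(TE_n)}\Big).$$
This is the formula of [4] with $\log n$ replaced by $E_n$. The prior reduces the number of subjects at risk to about $ne^{-c}$. The hierarchy reduces the number of competing clusters from $K_2$ to $M$, which equals $L$ once $b^2\ge8\log(K_2/L)$.

For fixed $c$, the prior leaves $E_n$ unchanged to first order. Its value is then computational, and the next result indicates that this value arises at the percolation point.

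**Theorem 4** *Fix $\delta\in(0,1)$ and $C_0>1$. Let $K_1=1$, $T\gg\log^2n$, $n/(K_2T)\to(1+C_0)/2$ and $C_0c\le1-\delta$, and let the noise be standard Gaussian. Suppose that a polynomial-time algorithm using the sampled prior recovers the refined clusters with high probability, uniformly over sizes in $[T,C_0T]$ and centers with $d_n\ge d$.*

*Then there are $J=O(\log n)$ and a randomized polynomial-time algorithm, using no prior, with the following property. Given $n$ draws from an equal-weight mixture of $K_2$ standard Gaussians in $\mathbb R^p$ with separation at least $\sqrt J\,d$, it recovers the partition of the first $\lfloor n/2\rfloor$ draws with high probability.*

For example, take $p=n$ and $K_2\asymp\sqrt n$. The low-degree bound of [6] suggests that efficient clustering without a prior needs $d^2\ge n^{1/2-o(1)}$. By Theorem 4, such a barrier would persist for subcritical priors. At $c=1$, Theorem 3 needs only $d^2\asymp n^{1/4}\sqrt{\log n}$. The reduction is proved, but the barrier remains a conjecture.

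## Computational algorithm

We first downweight the second set of features. Put
$$t=\frac{d^2}{d^2+2p/T},\qquad A=\operatorname{diag}(\mathbf I_q,\sqrt t\,\mathbf I_p),\qquad Y_i=A(X_i,Z_i),$$
so that $S=td^2$. A bar denotes an average over a set of subjects. Define
$$H(\mathcal C)=\frac{\sum_{i\ne j\in\mathcal C}\langle Y_i,Y_j\rangle}{|\mathcal C|(|\mathcal C|-1)},$$
$$D(y,\mathcal C)=\|y\|^2-2\langle y,\bar Y_{\mathcal C}\rangle+H(\mathcal C),\qquad D(\mathcal C,\mathcal C')=H(\mathcal C)+H(\mathcal C')-2\langle\bar Y_{\mathcal C},\bar Y_{\mathcal C'}\rangle .$$
These are squared distances debiased by deleting diagonal terms, as in [3, 7]. They are unchanged by a common translation of all vectors. To *assign* a block $\mathcal F$, given sets $\mathcal C_1,\mathcal C_2,\dots$, is to choose the $k$ minimizing $D(\bar Y_{\mathcal F},\mathcal C_k)$.

1. **Seeds.** Call a block a seed if its size exceeds $T^{5/9}$. Link two seeds if $D(\mathcal F,\mathcal F')<S/2$. The unions of connected seeds are the initial sets $\mathcal C_k$.
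2. **Cascade.** For each non-seed block $\mathcal F_0$, start from the initial sets and leave $\mathcal F_0$ out. For $j=\lfloor T^{5/9}\rfloor,\dots,1$, assign all blocks of size $j$ using the current sets, and then add them to their chosen sets.
3. **Refined clusters.** Assign each $\mathcal F_0$ using the final sets of the run that omitted it.
4. **Rough clusters.** Link two refined clusters if $D<b^2/2$, with $D$ computed from $X$ alone, and take connected components. Return the cluster averages.

The cost is $O(n^2\hat K_2(q+p))$ arithmetic operations. Step 3 uses the leave-one-out refinement of Gao et al. [13]. The order in Step 2 is the key point. A block of size $j$ averages $j$ observations, which compensates for having only about $r_jT$ reference subjects per cluster. Its effective signal is therefore $jr_jS$. For a critical random graph, $jr_j$ stays above $1/2$, which is what the sharp threshold requires.

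## Discussion

Theorems 2 and 3 turn the existence statement of [1] into a recovery guarantee at the optimal refined separation. They require a correct prior, comparable cluster sizes, a bound on $q$, and known lower bounds $T,b,d$ relative to the noise level. We do not claim that the condition on $b$ is optimal. We also make no claim about the global minimizer of $Q$ or the ADMM iteration of [1]. Adapting to unknown separations and tolerating wrong pairs remain open.

## Supporting Information

Below, $C$ denotes constants independent of $n$. Write $Y_i=\theta_{z(i)}+\eta_i$ with $\eta_i=A\epsilon_i$, and put $V=\operatorname{tr}A^4=q+t^2p$.

### Concentration

We use the following consequence of [14, Theorem 2.1]. If $\mathbb Ee^{\langle u,w\rangle}\le e^{s^2\|u\|^2/2}$ for all $u$, and $\|B\|_{\rm op}\le1$, then
$$\Pr\{\|Bw\|>s(\|B\|_F+\sqrt{2x})\}\le e^{-x}.\tag{1}$$
Let $W(\mathcal C)$ be $H(\mathcal C)$ computed from the $\eta_i$.

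**Lemma 1** *Let $\mathcal C,\mathcal C'$ be fixed disjoint sets of size at least $m\ge2$, and let $u$ be a fixed vector. With probability at least $1-Ce^{-x}$,*
$$|\langle u,\bar\eta_{\mathcal C}\rangle|\le\|u\|\sqrt{2x/m},\qquad \|A(\bar\eta_{\mathcal C}-\bar\eta_{\mathcal C'})\|\le\sqrt{2/m}\,(\sqrt V+\sqrt{2x}),$$
$$|W(\mathcal C)|+|\langle\bar\eta_{\mathcal C},\bar\eta_{\mathcal C'}\rangle|\le C(\sqrt{Vx}+x)/m .$$

*Proof.* The first bound is a sub-Gaussian tail, and the second is (1) with $B=A^2$.

For the third we use the standard decoupling argument [15]. Let $I,I'$ be disjoint, write $\eta_I=\sum_{i\in I}\eta_i$ and likewise $\epsilon_I$, and let $w$ be standard Gaussian. If $s^2|I||I'|\le1/2$, then
$$\mathbb Ee^{s\langle\eta_I,\eta_{I'}\rangle}\le\mathbb Ee^{s^2|I|\|A^2\epsilon_{I'}\|^2/2}=\mathbb Ee^{s\sqrt{|I|}\langle A^2w,\epsilon_{I'}\rangle}\le\mathbb Ee^{s^2|I||I'|\|A^2w\|^2/2}\le e^{s^2|I||I'|V}.$$
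The sum $\sum_{i\ne j\in\mathcal C}\langle\eta_i,\eta_j\rangle$ is the average of $4\langle\eta_I,\eta_{\mathcal C\setminus I}\rangle$ over all $I\subseteq\mathcal C$. By Jensen's inequality, its moment generating function is at most $e^{4s^2|\mathcal C|^2V}$ for $|s||\mathcal C|\le1/3$. Chernoff's bound gives both claims. ∎

### Proof of Theorem 1

Part 2 follows from (1) and a union bound over clusters.

For part 1, inequality (1) shows that with high probability
$$\|\epsilon_i-\epsilon_j\|\le T_{\min}\lambda_1/2,\qquad \|\bar\epsilon_{1,\mathcal T_k^*}-\bar\epsilon_{1,\mathcal T_l^*}\|\le G_{\min}\lambda_2/2\tag{2}$$
for all $i,j,k,l$. Projecting on $\alpha_k-\alpha_l$ shows that the oracle refined centers of different clusters are at distance at least $d_n-C\sqrt{\log n/T_{\min}}>a\lambda_1$. Likewise, the rough centers are more than $a\lambda_2$ apart. So the distinct values give the true structures.

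Perturb the oracle estimator by a small feasible $h$, with $h_i=(h_i^X,h_i^Z)$. The first penalty stays constant for pairs in different refined clusters, and the second for pairs in different rough clusters. Prior pairs have $h_i=h_j$, and $P(s;\lambda)\ge\lambda s/2$ for small $s$. Hence the total penalty rises by at least
$$\frac{\lambda_1}2\sum_k\sum_{i<j\in\mathcal T_k^*}\|h_i-h_j\|+\frac{\lambda_2}2\sum_g\sum_{i<j\in\mathcal G_g^*}\|h_i^X-h_j^X\|.\tag{3}$$

The oracle residual of subject $i$ is $w_i+(u_i,0)$, where
$$w_i=\epsilon_i-\bar\epsilon_{\mathcal T^*_{z(i)}},\qquad u_i=\bar\epsilon_{1,\mathcal T^*_{z(i)}}-\bar\epsilon_{1,\mathcal G^*_{g(z(i))}}.$$
The $w_i$ sum to zero on each refined cluster, and the $u_i$ on each rough cluster. Whenever $\sum_{\mathcal C}w_i=0$,
$$\sum_{i\in\mathcal C}\langle w_i,h_i\rangle=\frac1{|\mathcal C|}\sum_{i<j\in\mathcal C}\langle w_i-w_j,h_i-h_j\rangle .$$
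Apply this identity at both levels. By (2), the inner product of the residuals with $h$ is at most (3). So $Q$ rises by at least $\frac12\sum_i\|h_i\|^2$. ∎

### Proof of Theorem 2

Put $\Delta_{kl}=\|\theta_k-\theta_l\|$. For $k\ne l$ we have $\Delta_{kl}^2\ge S$, and $\Delta_{kl}^2\ge S+b^2$ if $g(k)\ne g(l)$. Therefore
$$\sum_{l\ne k}e^{-s\Delta_{kl}^2/8}\le\Psi(s),\qquad \Psi((1-\zeta)s)\le2n^{\zeta}\Psi(s)^{1-\zeta}\quad(0<\zeta<1).\tag{4}$$
The bound on $\Psi(\mu)$ gives $S\ge8\delta\log n$, so $q/T=o(S)$. Since $2t^2p/T=t(1-t)d^2$, we obtain
$$V=O(TS),\qquad \|A(\theta_k-\theta_l)\|^2+2V/T\le\Delta_{kl}^2+o(S)\quad(k\ne l).\tag{5}$$
For the second bound, use $t^2y+t(1-t)d^2\le ty$ with $y=\|\alpha_k-\alpha_l\|^2\ge d^2$.

**Seeds and rough clusters.** Let $\mathcal C\subseteq\mathcal T_k^*$ and $\mathcal C'\subseteq\mathcal T_l^*$ be disjoint, of size at least $m$, and let $u=\theta_k-\theta_l$. Then
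$$D(\mathcal C,\mathcal C')=\|u\|^2+2\langle u,\bar\eta_{\mathcal C}-\bar\eta_{\mathcal C'}\rangle+W(\mathcal C)+W(\mathcal C')-2\langle\bar\eta_{\mathcal C},\bar\eta_{\mathcal C'}\rangle.$$
Take $x=5\log n$ in Lemma 1. With high probability, over any $n^2$ fixed pairs,
$$\big|D(\mathcal C,\mathcal C')-\|u\|^2\big|\le C\Big(\|u\|\sqrt{\tfrac{\log n}m}+\tfrac{\sqrt{V\log n}+\log n}m\Big).$$
For seeds, $m\gg\sqrt T$, so the right side is $o(\|u\|^2+S)$. Every refined cluster contains a seed, so Step 1 produces one pure set per cluster.

The same bound with $t=0$, $V=q$ and $m=T$ gives an error $o(\|u\|^2+b^2)$. So Step 4 is correct if Step 3 is. It remains to analyze Steps 2–3, which we run from the correctly grouped seeds.

**Regular families.** Let $\mathcal C_1,\dots,\mathcal C_{K_2}$ be disjoint, and put $r=\min\{1,\min_k|\mathcal C_k|/T\}$. Call the family *regular* if, for all $k\ne l$,
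$$D(\theta_k,\mathcal C_l)-D(\theta_k,\mathcal C_k)\ge(1-\zeta)\Delta_{kl}^2,\qquad \|A(\bar Y_{\mathcal C_l}-\bar Y_{\mathcal C_k})\|^2\le(1+\zeta)\Delta_{kl}^2/r .$$
For a block $\mathcal F\subseteq\mathcal T_k^*$,
$$D(\bar Y_{\mathcal F},\mathcal C_l)-D(\bar Y_{\mathcal F},\mathcal C_k)=D(\theta_k,\mathcal C_l)-D(\theta_k,\mathcal C_k)-2\langle\bar\epsilon_{\mathcal F},A(\bar Y_{\mathcal C_l}-\bar Y_{\mathcal C_k})\rangle .$$
Suppose the family is built from data independent of $\mathcal F$. Conditionally on those data, regularity gives
$$\Pr(\mathcal F\text{ is assigned to }l)\le\exp\{-(1-3\zeta)\,r|\mathcal F|\Delta_{kl}^2/8\}.\tag{6}$$

Set $J=\lceil(20/(\rho\delta))^2\rceil$ and $h=J^2\lceil T/\log n\rceil$. We need two types of families.

- *Type I.* For some $j\le T^{5/9}$ and some non-seed block $\mathcal F_0$, each $\mathcal C_k$ consists of the members of $\mathcal T_k^*\setminus\mathcal F_0$ in blocks of size $>j$.
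- *Type II.* Each $\mathcal C_k$ has size at least $\rho T/(2\sqrt J)$ and has at most $h$ members outside $\mathcal T_k^*$. Every such member $i$ satisfies $\|\theta_{z(i)}-\theta_k\|^2\le(48/\rho)\log n$.

**Lemma 2** *There is $\zeta=\zeta_n\to0$ such that, with high probability, all families of both types are regular.*

*Proof.* There are polynomially many type I sets, each of size at least $T^{5/9}$. There are at most $K_22^{C_0T}(n+1)^h=e^{O(T)}$ type II sets, each of size of order $T$.

Apply Lemma 1 to all disjoint pairs of sets of the same type, with the vectors $\theta_l-\theta_k$ and $A^2(\theta_l-\theta_k)$. A union bound allows $x=C\log n$ for type I and $x=CT$ for type II. In both cases (5) gives
$$(\sqrt{Vx}+x)/m=o(S).\tag{7}$$
With high probability we also have $|\langle\theta_k-\theta_l,\eta_i\rangle|\le C\Delta_{kl}\sqrt{\log n}$ for all $i,k,l$.

For $i\in\mathcal C_l$, put $\chi_i=\theta_{z(i)}-\theta_l$. A fraction $O(1/\log n)$ of these vectors is nonzero, and each has norm $O(\sqrt{\log n})$. So their average $\bar\chi$ has norm $o(1)$. With $u=\theta_l-\theta_k$, where $k=l$ is allowed,
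$$D(\theta_k,\mathcal C_l)=\|u\|^2+2\langle u,\bar\eta_{\mathcal C_l}+\bar\chi\rangle+W(\mathcal C_l)+\frac{\sum_{i\ne j}\langle\chi_i,2\eta_j+\chi_j\rangle}{|\mathcal C_l|(|\mathcal C_l|-1)} .$$
The last term is $O(1)$. By (7), the whole expression is $\|u\|^2+o(\|u\|^2+S)$. This proves the first inequality.

For $k\ne l$, Lemma 1 and (7) give
$$\|A(u+\bar\eta_{\mathcal C_l}-\bar\eta_{\mathcal C_k})\|^2\le\|Au\|^2+\frac{2V}{rT}+o(\Delta_{kl}^2).$$
By (5), this is at most $(1+o(1))\Delta_{kl}^2/r$. Adding the averages $\bar\chi$ changes the norm by $o(1)$, which proves the second inequality. ∎

**The cascade.** Fix a run. The family entering stage $j$ depends only on the seeds and on blocks of size $>j$ other than $\mathcal F_0$. Given those data, the blocks of size $j$ are assigned independently, and (6) applies if the family is regular. We bound the probability that a stage starts from a regular family and is the first to fail. Lemma 2 then supplies regularity at every stage by induction.

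*Stages $j\ge J$.* Failure here means any error. Before the first error the family has type I. Since $|\mathcal F_0|\le T^{5/9}\ll r_jT$, we have $r\ge\rho/(2\sqrt j)$. So (6) is at most $n^{-\rho\delta\sqrt j/4}\le n^{-5}$. A union bound over runs, blocks and labels excludes failure.

*Stages $j<J$.* Failure here means one of two events:

- some block moves from cluster $k$ to a cluster $l$ with $\Delta_{kl}^2>(48/\rho)\log n$;
- at least $\lceil T/\log n\rceil$ blocks wrongly enter or leave one cluster.

Before the first failure, each set has at most $h=o(T)$ members wrongly added or lost. The family therefore has type II, and $jr\ge(1-o(1))\mu$.

Since $\mu\ge\rho$, inequality (6) bounds the probability of each distant move by $n^{-5}$. The number of blocks wrongly entering or leaving a given cluster is a sum of conditionally independent indicators. By (4) and (6), its mean is at most
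$$2C_0T\,\Psi((1-o(1))\mu)\le Tn^{-\delta/2}.$$
By Chernoff's bound, it reaches $\lceil T/\log n\rceil$ with probability at most $(en^{-\delta/2}\log n)^{T/\log n}\le n^{-5}$. A union bound again excludes failure.

*Step 3.* Each run ends with a type II family with $r=1-o(1)$, built without the data of $\mathcal F_0$. By (4), (6) and Hölder's inequality, the probability of any final error is at most
$$o(1)+\sum_{\mathcal F}\Psi((1-o(1))|\mathcal F|)\le o(1)+n^{o(1)}\Big(\sum_{\mathcal F}\Psi(|\mathcal F|)\Big)^{1-o(1)}\to0 .\qquad∎$$

### Proof of Theorem 3, part 1

Let $R_j$ count the vertices of the random graph $G(T,1/T)$ that lie in components of size $>j$.

**Lemma 3** *(a) For fixed $j\ge1$, $\Pr(jR_j\le T/2)\le e^{-\Omega(T)}$. (b) For some absolute $\rho>0$, $\Pr(R_j<\rho T/\sqrt j)\le e^{-\Omega(T^{1/6})}$ uniformly in $1\le j\le T^{5/9}$.*

*Proof.* (a) The size of a given vertex's component converges in law to the Borel distribution, with masses $e^{-i}i^{i-1}/i!\ge e^{-1}i^{-3/2}$. Hence
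$$\lim j\,\mathbb ER_j/T\ge\frac{2j}{e\sqrt{j+1}}\ge\frac{\sqrt2}e>\frac12 .$$
If a function of $m$ independent Bernoulli($\pi$) variables changes by at most $\Lambda$ with each variable, then each of its tails at distance $s$ from the mean is at most $\exp\{-s^2/(2m\pi\Lambda^2+2\Lambda s/3)\}$ [16]. One edge changes $R_j$ by at most $2j$, so (a) follows.

(b) By (a), we may assume that $j$ exceeds a large constant. We use the usual exploration process [17] for $m=\lfloor T/\sqrt j\rfloor$ steps. Each step processes an active vertex and activates its unseen neighbors. If no vertex is active, an unseen one is activated first.

Except with probability $e^{-m}$, at most $4m$ vertices are seen. Until that bound is exceeded, the numbers activated can be coupled to dominate independent variables $w_s\sim\mathrm{Bin}(T-4m,1/T)$. These have mean at least $1-4/\sqrt j$ and variance in $[1/2,1]$.

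Cut the steps into windows of length $2j$. Call a window good if the variables $w_s-1$ sum to at least $7\sqrt j$ over its first half, and all their partial sums over its second half exceed $-6\sqrt j$. By the Berry–Esseen theorem and Kolmogorov's inequality, windows are independently good with probability at least an absolute positive constant.

In a good window, the active set is nonempty throughout the second half. The $j$ vertices processed there thus lie in a component of size $>j$. There are at least $T/(3j^{3/2})\ge T^{1/6}/3$ windows, so Chernoff's bound gives (b). ∎

For $c\ge1$, the prior graph of each refined cluster can be coupled to contain $G(T,1/T)$. If $T\gg\log^6n$, Lemma 3(b) and a union bound give $r_j\ge\rho/\sqrt j$ for all $j\le T^{5/9}$.

If instead $c\ge1+\delta$, we use the fact that $G(T,(1+\delta)/T)$ has a component of size at least $\rho(\delta)T$, except with probability $e^{-\Omega(T)}$ [18]. This gives the same conclusion for $T\gg\log n$.

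In both cases $jr_j\ge1$ for $j\ge\rho^{-2}$. Lemma 3(a) handles smaller $j$, so $\mu\ge1/2$ with high probability.

Put $N=ne^{-c}$. Since $c\le\log T$, we have $N\ge K_2\ge L$. The hypothesis gives $\Psi(1)\le2n^{-\delta}/N$, and so
$$\Psi(\mu)\le\Psi(1/2)\le2\sqrt{K_2\Psi(1)}\le3n^{-\delta/2}.$$

Let $J'=\lceil1+1/\delta\rceil$. Since $S/8\ge\delta\log n$, blocks of size at least $J'$ contribute at most $n\Psi(J')\le2n^{-\delta}$ to $\sum_{\mathcal F}\Psi(|\mathcal F|)$. A subject in a smaller block has degree below $J'$. The expected number of such subjects is at most
$$n\Pr\{\mathrm{Bin}(T-1,\tau)<J'\}\le Cnc^{J'}e^{-c}=Nn^{o(1)}.$$
Hence $\mathbb E\sum_{\mathcal F}\Psi(|\mathcal F|)\le n^{-\delta+o(1)}$. By Markov's inequality, the hypotheses of Theorem 2 hold with high probability, with $\delta/3$ in place of $\delta$. ∎

### Proof of Theorem 3, part 2

As in [3, 4], we draw the centers at random. We show that, with high probability, moving some isolated subject increases the posterior probability.

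**Two cases.** Increasing $d$ only shrinks the class of configurations. So we may assume $S/8=E_n-(\delta/2)\log n$, and then $S\asymp\log n$. Again $N=ne^{-c}\ge K_2$. Since $\delta\log n\le E_n\le2\log N$, we have $N\ge n^{\delta/2}$.

- *Case I:* $M\le Ln^{\delta/4}$. Set $B=0$ and $K_*=1$.
- *Case II:* $M>Ln^{\delta/4}$. Set $B=b^2$ and $K_*=K_1$. Here $K_1e^{-b^2/8}>n^{\delta/4}$.

With $S_*=S+B$, both cases satisfy
$$NK_*Le^{-S_*/8}\ge n^{\delta/4},\qquad K_*e^{-B/8}\ge1,\qquad N\ge K_*L .\tag{8}$$

**A random configuration.** Fix $g$ with $L$ refined labels per rough label. Draw $z$ uniformly among labelings with sizes in $\{T,T+1\}$ and $z(k)=k$ for $k\le K_2$. The last requirement makes partitions and labelings equivalent. Call a cluster *big* if it has size $T+1$, and *small* otherwise. In Case I, also require exactly $\lfloor L/2\rfloor$ big clusters in each rough cluster.

Draw the centers independently as $\alpha_k\sim\mathcal N(0,\nu\mathbf I_p)$ and $\xi_g\sim\mathcal N(0,\nu'\mathbf I_q)$. Choose $2p\nu=(1+o(1))d^2$ and $2q\nu'=(1+o(1))b^2$. Since $p,q\gg\log n$, the $o(1)$ terms can be chosen so that $d_n\ge d$ and $b_n\ge b$ with high probability.

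Reveal the $\xi_g$ and all reported pairs to the estimator. The optimal rule picks a posterior mode. It therefore suffices to show that, with high probability, $z$ is not a mode.

Put $v=\nu/(1+\nu T)$ and $\omega=\nu-v=v\nu T$. Then
$$2p\omega=(1+o(1))S,\qquad v^2T\le\omega,\qquad \nu\le\omega+1/T\to0 .$$

**Candidate moves.** Consider the subjects $i>K_2$ that lie in big clusters and belong to no reported pair. Their number has mean $m\ge(1/3-o(1))N$ and variance at most $m+m^2\tau/(1-\tau)$. Keep at most $T/\log n$ of them per cluster, and call the resulting set $U$. We can arrange that $|U|\ge N/(8\log n)$ with high probability.

For each $i\in U$ we choose small target clusters. In Case I, take those in the rough cluster of $i$. In Case II, at least $K_1/3$ rough clusters contain at least $L/4$ small clusters, by averaging. Take $\lceil K_1/3\rceil-1$ of these rough clusters, excluding that of $i$, and $\lceil L/4\rceil$ targets in each. In both cases the targets form groups: the number of groups is of order $K_*$, and each has size of order $L$.

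Moving $i$ from $k=z(i)$ to a target $l$ gives another allowed labeling with the same multiset of sizes. So the likelihood of the reported pairs is unchanged. Let $s_l$ be the sum of $Z$ over cluster $l$, and $s_{k,-i}$ the sum over cluster $k$ without $i$. Both sums have $T$ terms. The predictive laws of $Z_i$ are therefore $\mathcal N(vs_l,(1+v)\mathbf I)$ and $\mathcal N(vs_{k,-i},(1+v)\mathbf I)$. The log posterior ratio of the move is
$$\Lambda_{il}=\frac{\|X_i-\xi_{g(k)}\|^2-\|X_i-\xi_{g(l)}\|^2}2+\frac{\|Z_i-vs_{k,-i}\|^2-\|Z_i-vs_l\|^2}{2(1+v)} .$$

**Decoupling.** For small $l$, put $a_l=vs_l$. For a big cluster $k$ meeting $U$, put
$$a_k=v\Big(T\alpha_k+\sum_{j\in\mathcal T_k^*\setminus U}\epsilon_{2j}\Big).$$
Then $vs_{k,-i}=a_k+ve_i$. Here $e_i$ is centered Gaussian, independent of $(Z_i,a_k)$, with coordinate variance at most $T/\log n$. With high probability $\|Z_i-a_k\|^2=O(p)$ for all $i\in U$, and so
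$$|v\langle Z_i-a_k,e_i\rangle|=O(v\sqrt{Tp})=O(\sqrt S).$$
It follows that $\|Z_i-vs_{k,-i}\|^2\ge\|Z_i-a_k\|^2-o(\log n)$.

The pairs $(\alpha_k,a_k)$ are independent across clusters and have i.i.d. Gaussian coordinates. Each coordinate of $a_k$ has variance $(1-o(1))\omega$, and its covariance with the same coordinate of $\alpha_k$ is $\omega$. By Bernstein's inequality, the inner products below deviate from their means by $O(\sqrt{\nu\omega p\log n})=o(\log n)$. Thus, uniformly and up to $o(\log n)$,
$$\|a_k\|^2=\langle\alpha_k,a_k\rangle=S/2,\qquad \langle a_k,a_l\rangle=\langle\alpha_k,a_l\rangle=0\quad(k\ne l).$$
In Case II, $\langle\xi_g,\xi_{g'}\rangle=(B/2)\mathbf 1\{g=g'\}+o(\log n)$ in the same way. Substituting these estimates gives
$$\Lambda_{il}\ge\Gamma_{il}-S_*/2-o(\log n),\qquad \Gamma_{il}=\Big\langle\epsilon_i,\Big(\xi_{g(l)}-\xi_{g(k)},\ \frac{a_l-a_k}{1+v}\Big)\Big\rangle .\tag{9}$$

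**The largest gain.** Condition on $z$, the prior, the centers and the noise outside $U$. The $\Gamma_{il}$ are then centered Gaussian and independent across $i$. Up to $o(\log n)$, they have variance $S_*$. For the same $i$, their covariance is $B+S/2$ within a target group and $S_*/2$ across groups.

These are the covariances of the tree-indexed process, of the kind introduced by Derrida [19],
$$\Gamma'_{il}=\sqrt{S_*/2}\;w_i+\sqrt{B/2}\;w_{i,g(l)}+\sqrt{S/2}\;w_{i,g(l),l},$$
where all the $w$'s are independent standard Gaussians.

The Sudakov–Fernique inequality [15] states that, among centered Gaussian families, larger increment variances give a larger expected maximum. All increments of $\Gamma'$ have variance at least $S\asymp\log n$. Therefore $\mathbb E\max\Gamma\ge(1-o(1))\mathbb E\max\Gamma'$. By Gaussian concentration, each maximum lies within $O_p(\sqrt{\log n})$ of its mean.

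Let $f=1+\delta/100$, and require successively that
$$w_i\ge f\sqrt{S_*/8},\qquad w_{i,g(l)}\ge f\sqrt{B/8},\qquad w_{i,g(l),l}\ge f\sqrt{S/8}.$$
Up to factors $n^{o(1)}$, the expected numbers of surviving indices at the three levels are at least
$$Ne^{-f^2S_*/16},\qquad NK_*e^{-f^2(S_*+B)/16},\qquad NK_*Le^{-f^2S_*/8}.$$
With $f$ replaced by one, (8) bounds each from below by $n^{\delta/8}$. Since $S_*\le16\log n$, restoring $f$ costs at most a factor $n^{\delta/16}$.

Each count is binomial given the previous level, and its mean diverges. So some index survives with high probability, and $\max\Gamma'\ge fS_*/2$. Hence $\max\Gamma\ge fS_*/2-o(\log n)$ with high probability. By (9), some $\Lambda_{il}$ is positive, so $z$ is not a posterior mode. ∎

### Proof of Theorem 4

We use the Edwards–Sokal coupling [20] and Gaussian cloning [21].

Call a labeling admissible if all its sizes $n_k$ lie in $[T,C_0T]$. Draw an admissible labeling with probability proportional to $\prod_k(1-\tau)^{-\binom{n_k}2}$. Dynamic programming over the sizes does this in polynomial time. Draw the reported pairs from this labeling, and then discard the labeling.

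A compatible labeling and a graph with $e$ edges have joint probability proportional to $(\tau/(1-\tau))^e$. So, given the graph, the block labels are i.i.d. uniform conditioned on admissibility.

Every cluster satisfies $\tau n_k\le1-\delta$. A given component therefore has size above $j$ with probability at most $\Pr\{\mathrm{Bin}(jn_k,\tau)\ge j\}\le e^{-\Omega(j)}$. Thus with high probability all blocks have size at most $J=\lceil C\log n\rceil$. The expected number of edges is at most $(1-\delta)n/2$, so with high probability there are also at least $n/2$ blocks.

For such a graph, i.i.d. uniform block labels are admissible except with probability $2K_2e^{-\Omega(T/J)}=o(1)$, by Chernoff's bound. Removing the conditioning therefore changes the joint law by $o(1)$ in total variation.

Now divide the given draws by $\sqrt J$, and attach the $s$-th draw to the $s$-th block. Each rescaled draw has the form $y\sim\mathcal N(\alpha,\mathbf I/J)$, and the rescaled centers have separation at least $d$. If $w_1,\dots,w_J$ are independent standard Gaussian vectors, then the vectors $y+w_i-\bar w$ are i.i.d. $\mathcal N(\alpha,\mathbf I)$. Give $|\mathcal F|$ of them to the block as its $Z$ features, and generate $X$ as pure noise.

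The resulting instance is within $o(1)$ in total variation of a mixture of instances on which the assumed algorithm succeeds. Its output reveals the partition of the first $\lfloor n/2\rfloor$ draws. ∎

## References

1. Han W, Zhang S, Gao H, Bu D. Clustering on hierarchical heterogeneous data with prior pairwise relationships. BMC Bioinformatics. 2024. doi:10.1186/s12859-024-05652-6.
2. Ma S, Huang J. A concave pairwise fusion approach to subgroup analysis. J Am Stat Assoc. 2017;112:410–23.
3. Ndaoud M. Sharp optimal recovery in the two component Gaussian mixture model. Ann Stat. 2022;50(4).
4. Chen X, Yang Y. Cutoff for exact recovery of Gaussian mixture models. IEEE Trans Inf Theory. 2021. arXiv:2001.01194.
5. Chen J, Yang Y. Sharp partial recovery guarantees in high-dimensional Gaussian mixture models with a growing number of components. 2026. arXiv:2612.33677.
6. Even B, Giraud C, Verzelen N. Computation-information gap in high-dimensional clustering. COLT 2024. arXiv:2402.18378.
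7. Abbe E, Fan J, Wang K. An $\ell_p$ theory of PCA and spectral clustering. Ann Stat. 2022. arXiv:2006.14062.
8. Ver Steeg G, Galstyan A, Allahverdyan AE. Statistical mechanics of semi-supervised clustering in sparse graphs. 2011. arXiv:1101.4227.
9. Kanade V, Mossel E, Schramm T. Global and local information in clustering labeled block models. 2014. arXiv:1404.6325.
10. Azar E, Nadler B. Semi-supervised sparse Gaussian classification: provable benefits of unlabeled data. 2024. arXiv:2409.03335.
11. Panahi A, Dubhashi D, Johansson FD, Bhattacharyya C. Clustering by sum of norms: stochastic incremental algorithm, convergence and cluster recovery. ICML 2017.
12. Sun D, Toh KC, Yuan Y. Convex clustering: model, theoretical guarantee and efficient algorithm. J Mach Learn Res. 2021;22.
13. Gao C, Ma Z, Zhang AY, Zhou HH. Achieving optimal misclassification proportion in stochastic block models. J Mach Learn Res. 2017;18.
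14. Hsu D, Kakade SM, Zhang T. A tail inequality for quadratic forms of subgaussian random vectors. Electron Commun Probab. 2012;17.
15. Vershynin R. High-Dimensional Probability. Cambridge University Press; 2018.
16. Warnke L. On the method of typical bounded differences. Combin Probab Comput. 2016;25:269–99.
17. Nachmias A, Peres Y. The critical random graph, with martingales. Israel J Math. 2010;176:29–41.
18. O'Connell N. Some large deviation results for sparse random graphs. Probab Theory Relat Fields. 1998;110:277–85.
19. Derrida B. A generalization of the random energy model which includes correlations between energies. J Physique Lett. 1985;46:401–7.
20. Edwards RG, Sokal AD. Generalization of the Fortuin–Kasteleyn–Swendsen–Wang representation and Monte Carlo algorithm. Phys Rev D. 1988;38:2009–12.
21. Brennan M, Bresler G, Huleihel W. Reducibility and computational lower bounds for problems with planted sparse structure. COLT 2018.
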